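\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{\textbf{H}\hspace{-3pt}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\ball}{\mathrm{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\ps}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\prox}{prox}

\title[Model selection from a single Langevin chain]{Bayesian model selection from a single proximal Langevin chain: when dependence beats independence}
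\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Bayesian model selection requires the evidence of each model, which is the normalising constant of its posterior density. It is common to estimate this constant from the output of a posterior simulation, for instance by a harmonic mean, although the guarantees for such estimators do not extend to general high-dimensional models. This paper shows that one run of the Moreau--Yosida unadjusted Langevin algorithm determines the evidence of any log-concave model, smooth or not, at quasi-polynomial cost. For polynomially conditioned models in dimension $d$, an explicit estimator attains relative error $\varepsilon$ from $\exp\{O(\log^4(d/\varepsilon))\}$ iterations with an inverse-polynomial step size. It reads only the states of the chain and the values of the potential at those states. The dependence between the states is essential. We prove that any estimator based on independent posterior draws and their potential values needs $\exp(d^{1/3-o(1)})$ of them, even for smooth models with condition number $3$. The main tool is a dimension-free analyticity bound along a family of diffusions that joins the Langevin dynamics of the posterior to that of its Gaussian denoising problem.
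\end{abstract}

\maketitle

\section{Introduction}

An imaging problem can usually be described by several statistical models, and there is often no ground truth with which to compare them. Bayesian theory ranks the models by their evidence. This quantity is hard to compute, because it is the normalising constant that optimisation and Markov chain Monte Carlo (MCMC) algorithms are designed to avoid.

Two computational strategies are in use; see \cite{Llorente} for a review. The first simulates a sequence of auxiliary distributions that connects the posterior to a tractable reference. Its cost is polynomial for log-concave models \cite{LV,BDM,GLL}, but it calls for a dedicated series of simulations. The second strategy reuses the posterior simulation and runs nothing else. It includes the harmonic mean estimators of \cite{GD,RW,THAMES} and, in molecular simulation, estimates of the entropy from an equilibrium trajectory \cite{KK}. Durmus, Moulines and Pereyra \cite{DMP} followed this strategy. They introduced the Moreau--Yosida unadjusted Langevin algorithm (MYULA), and compared imaging models with $65536$ unknowns by applying a truncated harmonic mean to its output.

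The theory of the second strategy is much less developed. Harmonic means can have variance polynomial in the dimension when the posterior is Gaussian \cite{THAMES}. For general log-concave models, estimating the density takes exponentially many samples \cite{KDR}. Moreover, answering a question of Lov\'asz, Eldan \cite{Eldan} proved that $\exp(d^{c})$ independent uniform points do not determine the volume of a convex body in $\R^d$. MCMC output is normally regarded as an imperfect substitute for independent draws, so these results suggest that the evidence cannot be recovered from it.

This paper shows that it can. Theorem~\ref{thm:main} gives an estimator that computes the evidence of any model in the class of \cite{DMP} from one MYULA run of quasi-polynomial length. The chain is not modified, tempered or restarted, and its transient phase is discarded. To our knowledge, no estimator based on posterior simulation output alone was known to have quasi-polynomial cost on this class, or even on its smooth and strongly log-concave members. Theorem~\ref{thm:iid} shows that for the latter models, and with the same information about each point, independent draws require a sample of size $\exp(d^{1/3-o(1)})$. Thinning the chain to independence therefore destroys the information that model selection needs.

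The estimator starts from de Bruijn's identity \cite{Stam}, which expresses the entropy through Gaussian denoising problems, the same conditional laws that appear in the proximal sampler \cite{LST}. The chain does not sample these laws. We reach them by a Taylor expansion along a family of diffusions that share one invariant measure. The idea of truncating a Taylor series to obtain a quasi-polynomial algorithm is familiar from Barvinok's method \cite{Barvinok}, although no zero-free region is needed here. Our key estimate applies exponential weights, as in \cite{CT}, to a generator graded by polynomial degree, as in \cite{SVY}. Advantages of trajectories over independent samples are also known in discrete learning problems \cite{BMOS,GMM}.

Section~\ref{sec:bac} describes the models and the algorithm. Section~\ref{sec:method} constructs the estimator, analyses it, and compares it with estimators based on independent draws. Section~\ref{sec:examples} treats two applications and Section~\ref{sec:conclusion} concludes. The technical proofs are given in Appendices~\ref{app:reg}--\ref{app:iid}.

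\section{Bayesian model selection and computation}\label{sec:bac}

\subsection{Notation and conventions}
We write $\|\cdot\|$ for the norm of a Euclidean or Hilbert space and for operator norms, and $\|Y\|_p=(\E\|Y\|^p)^{1/p}$ for a random element $Y$. The ball with centre $x$ and radius $r$ is $\ball(x,r)$, and $\nu$ is the standard Gaussian measure on $\R^d$. The total variation distance is $\|\mu-\mu'\|_{\rm TV}=\sup_{\mathsf A}|\mu(\mathsf A)-\mu'(\mathsf A)|$. The letters $c,C$ denote positive universal constants, which may change from line to line.

Two classical facts about a log-concave probability measure $\mu$ will be used. If $\mu(\ball(0,3))\ge2/3$, then $\mu(\|x\|\ge y)\le Ce^{-cy}$ for all $y\geq 0$ (Borell's lemma \cite{Borell}). The Poincar\'e constant of $\mu$ is at most $C\int\|x\|^2\dd\mu$ \cite{Bobkov}.

\subsection{Log-concave models and their evidence}
Consider a posterior density on $\R^d$,
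\[
\pi(x)=Z^{-1}e^{-U(x)},\qquad Z=\int_{\R^d}e^{-U(x)}\dd x\in(0,\infty).
\]
When $e^{-U}$ is the product of the likelihood and the prior, $Z$ is the evidence. For models that share an unnormalised or improper prior, the ratios of their constants $Z$ are the Bayes factors. The first assumption is that of \cite{DMP}.

\begin{assumption}\label{H1}
$U=f+g$ with $f$ and $g$ convex and bounded below. The function $f:\R^d\to\R$ has an $L_f$-Lipschitz gradient, and $g:\R^d\to(-\infty,+\infty]$ is proper and lower semicontinuous.
\end{assumption}

\begin{assumption}\label{H2}
The point $x_0\in\R^d$ and the constants $r_0,R>0$ and $M\ge0$ satisfy
\[
f(x_0)-\inf f+\sup_{\ball(x_0,r_0)}g-\inf g\le M,\qquad \int\|x-x_0\|^2\,\dd\pi\le R^2 .
\]
\end{assumption}

The second assumption only names the scales of the problem. It holds for some constants whenever \textbf{H}\ref{H1} does, because $Z>0$ forces the domain of $g$ to have an interior point and $\pi$ has moments of all orders. Neither strong convexity of $f$ nor Lipschitz continuity of $g$ is required.

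\subsection{Bayesian computation: the output of MYULA}
For $\lambda>0$ let $g^\lambda(x)=\min_y\{g(y)+\|x-y\|^2/(2\lambda)\}$, and let $\prox_g^\lambda(x)$ be the minimiser. The potential $V=f+g^\lambda$ is convex. Its gradient $\nabla f(x)+\{x-\prox^\lambda_g(x)\}/\lambda$ is Lipschitz with constant $L=L_f+\lambda^{-1}$. MYULA is the chain
\begin{equation}\label{eq:myula}
X_0=x_0,\qquad X_{k+1}=X_k-\gamma\nabla V(X_k)+\sqrt{2\gamma}\,\xi_{k+1},
\end{equation}
where the $\xi_k$ are independent with law $\nu$. By the \emph{output} of a run we mean the sequence $(X_k,V(X_k))_{k\le n}$. The problem is to estimate $Z$ from this sequence, with no other access to $f$ or $g$.

\section{Evidence from a single chain: the truncated Taylor estimator}\label{sec:method}

\subsection{Proposed method}\label{ssec:method}
Let $\mu\propto e^{-V}$, and let $X\sim\mu$ and $G\sim\nu$ be independent. Denote by $\cH(s)$ the differential entropy of $X+\sqrt s\,G$, and set
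\[
\cI(s)=\E\big\|\E[G\mid X+\sqrt s\,G]\big\|^2 .
\]
The definition of entropy and de Bruijn's identity \cite{Stam} give
\begin{equation}\label{eq:bruijn}
\log\int e^{-V}=\cH(0)-\mu(V),\qquad \cH'(s)=\frac{\cI(s)}{2s}.
\end{equation}
For small and for large $s$ we have
\begin{equation}\label{eq:ends}
0\le\cH(s)-\cH(0)\le\frac{sLd}2,\qquad
0\le\cH(s)-\frac d2\log(2\pi es)\le\frac{\E\|X-x_0\|^2}{2s}.
\end{equation}
The lower bounds hold because convolution increases entropy. The upper bounds follow by comparing $\cH(s)$ with the cross-entropy relative to $\mu$ and to the Gaussian law with mean $x_0$ and covariance $sI$. Since $\mu(V)$ is a posterior expectation, it remains to estimate $\cI(s)$.

Fix $s$ and put $V_s(x)=V(\sqrt s\,x)$ and $\mu_s\propto e^{-V_s}$. For $u\in[-1,1]$ consider the diffusion
\begin{equation}\label{eq:sde}
\begin{aligned}
\dd\bX_r&=\{-\nabla V_s(\bX_r)+u\bZ_r\}\,\dd r+\sqrt2\,\dd\bB_r,\\
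\dd\bZ_r&=-u\,\dd\bX_r-(1-u^2)\bZ_r\,\dd r+\sqrt{2(1-u^2)}\,\dd\bB'_r,
\end{aligned}
\end{equation}
where $\bB,\bB'$ are independent Brownian motions. Substituting the first line into the second shows that this is the Langevin diffusion for the potential $V_s(x)+\|z\|^2/2$, preconditioned by the matrix $\left(\begin{smallmatrix}I&-uI\\-uI&I\end{smallmatrix}\right)$. It is therefore reversible with respect to $\mu_s\otimes\nu$ \emph{for every} $u$. Start it from this law, fix $t\ge1$, and define
\[
F(u)=\E\ps{\bZ_0}{\bZ_t}.
\]

At $u=0$, the process $\bX$ is the Langevin diffusion that MYULA approximates, in rescaled units. At $u=1$, the sum $Y=\bX_r+\bZ_r$ is constant. Given $Y$, the process $\bX$ is then the stationary Langevin diffusion for $V_s(x)+\|x-Y\|^2/2$. This potential is $1$-strongly convex, so the spectral gap is at least $1$ \cite{BGL}. Conditioning on $Y$ gives
\begin{equation}\label{eq:F1}
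0\le F(1)-\cI(s)\le e^{-t}\sum_{i=1}^d\E\Var(\bZ_0^i\mid Y)\le d\,e^{-t}.
\end{equation}

The second line of \eqref{eq:sde} builds $\bZ$ from the path of $\bX$ and fresh noise. The extra drift $u\bZ$ in the first line can be imposed on an ordinary Langevin path by a Girsanov weight $W$, which solves $\dd W=\frac u2W\ps{\bZ}{\dd\bX+\nabla V_s(\bX)\dd r}$. Here $\nabla V_s(\bX)\dd r$ is half the quadratic covariation of $V_s(\bX)$ and $\bX$, so it can be read from the output. Using this weight at $u=1$ would be hopeless, as its variance is exponential in $d$. We instead expand the weighted statistic in powers of $u$ and keep the terms of degree at most $m$. The next result explains why a small $m$ is enough.

\begin{proposition}\label{prop:series}
For $t\ge1$ and $u\in[-1,1]$ we have $F(u)=\sum_{k\ge0}c_ku^k$, where
\[
|c_k|\le C\,d\,e^{5t}\exp\big\{-\sqrt{k/(10t)}\big\}.
\]
\end{proposition}
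\begin{proof}
See Appendix~\ref{app:series}.
\end{proof}

The rate of decay depends neither on the dimension nor on the potential. Algorithm~\ref{alg} is the discrete form of this construction. In it, $W_k$ and $\zeta_k$ are power series in a formal variable $u$, stored up to degree $m$.

\begin{algorithm}[ht]
\caption{Truncated Taylor estimator of the evidence}\label{alg}
\begin{algorithmic}
\STATE \textbf{input} the output of \eqref{eq:myula} and parameters $\tau,m,N,n_0$; set $a=0$
\FOR{$i=1:N$}
\STATE $a\leftarrow a+n_0$; draw $s$ with $\log(s/R^2)$ uniform on $[-\tau,\tau]$
\STATE set $h=\gamma/s$, $K=\lceil\tau/h\rceil$, $W_0=1$; draw $\zeta_0\sim\nu$
\FOR{$k=0:K-1$}
\STATE $\Delta_k=(X_{a+k+1}-X_{a+k})/\sqrt s$
\STATE $\Gamma_k=\big[1+\tfrac12\{V(X_{a+k+1})-V(X_{a+k})\}\big]\Delta_k$
\STATE $W_{k+1}=W_k\,(1+\tfrac u2\ps{\zeta_k}{\Gamma_k})$
\STATE $\zeta_{k+1}=\{1-(1-u^2)h\}\zeta_k-u\Delta_k+\sqrt{2h(1-u^2)}\,\xi'_{k+1}$, with $\xi'_{k+1}\sim\nu$
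\ENDFOR
\STATE $\hat\cI=$ sum of the coefficients of $u^0,\dots,u^m$ in $W_K\ps{\zeta_0}{\zeta_K}$
\STATE $Y_i=V(X_a)+\tau\hat\cI$; \ $a\leftarrow a+K$
\ENDFOR
\STATE \textbf{return} $\log\hat Z=\frac d2\log(2\pi e^{1+\tau}R^2)-N^{-1}\sum_{i=1}^NY_i$
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical analysis of the estimator}\label{ssec:analysis}
Given a constant $A$, we use the parameters
\begin{equation}\label{eq:param}
\tau=\frac{\log(R^2/\gamma)}{A},\quad m=\lceil A\tau^3\rceil,\quad \Theta=e^{A^2\tau^4},\quad N=\lceil\Theta^3\rceil,\quad n_0=\lceil\Theta^8\rceil .
\end{equation}

\begin{theorem}\label{thm:main}
There is a universal constant $A$ with the following property. Assume \textbf{H}\ref{H1} and \textbf{H}\ref{H2}, let $\varepsilon\in(0,1/2]$, and run MYULA with
\[
\lambda\le\frac{r_0^2\,\varepsilon^3}{A(M+d)^3},\qquad
\gamma\le R^2\Big\{\frac{\varepsilon}{3d(1+LR^2)}\Big\}^{A^2}.
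\]
Then Algorithm~\ref{alg} with the parameters \eqref{eq:param} reads only the first $\exp\{\log^4(R^2/\gamma)\}$ iterations, and
\[
\PP\big(|\log\hat Z-\log Z|>\varepsilon\big)\le\varepsilon .
\]
\end{theorem}

Translating and rescaling $\R^d$ changes $\log Z$ and $\log\hat Z$ by the same amount, so in the proof we take $x_0=0$ and $R=1$. The hypotheses then give
\begin{equation}\label{eq:scales}
\gamma=e^{-A\tau},\qquad \tau\ge A,\qquad \max(d,L,\varepsilon^{-1})\le e^{\tau/A}.
\end{equation}
The letter $P$ denotes a quantity bounded by $e^{C\tau}$, where $C$ \emph{does not depend on} $A$. Its value may change from line to line. We choose $A$ last, large enough that each term $P\sqrt\gamma$ or $P/\sqrt\Theta$ that occurs is at most $e^{-\tau}$.

The following three statements hold under the assumptions of the theorem. The first controls the regularisation bias and lets us work with a bounded gradient.

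\begin{lemma}\label{lem:reg}
There is a convex function $\tilde V$ with $L$-Lipschitz gradient such that $\tilde V=V$ on $\ball(0,e^\tau)$, $\sup\|\nabla\tilde V\|\le P$, and
\[
\Big|\log\int e^{-\tilde V}-\log Z\Big|\le\varepsilon/2 .
\]
The probability measure $\mu\propto e^{-\tilde V}$ satisfies $\mu(\|x\|\ge y)\le Ce^{-cy}$ for all $y\ge0$.
\end{lemma}

From now on $\mu$, $\cH$, $\cI$ and $F$ refer to $\tilde V$, and $\cR$ is the Markov kernel of \eqref{eq:myula} with $\tilde V$ in place of $V$.

\begin{lemma}\label{lem:inv}
The kernel $\cR$ has an invariant law $q\mu$ with $\|q-1\|_{L^2(\mu)}\le P\sqrt\gamma$. For all $x$ and $k\ge1$,
\[
\|\delta_x\cR^k-q\mu\|_{\rm TV}\le(\|x\|+C)/\sqrt{k\gamma}.
\]
\end{lemma}

\begin{proposition}\label{prop:block}
Fix $s\in[e^{-\tau},e^\tau]$. If $\hat\cI$ is computed from a stationary chain with kernel $\cR$ and from the values of $\tilde V$, then
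\[
|\E\hat\cI-\cI(s)|\le3d\,e^{-\tau},\qquad \|\hat\cI\|_2\le\Theta .
\]
\end{proposition}

The lemmas are proved in Appendix~\ref{app:reg} and the proposition in Appendix~\ref{app:block}. Note that the large factor $\Theta$ affects only the variance. It does not multiply the discretisation bias, which is why an inverse-polynomial step size suffices.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each block has $K\le\tau e^{(A+1)\tau}+1\le\Theta$ steps. The algorithm therefore reads at most $n=\lfloor\Theta^{12}\rfloor\le\exp(A^4\tau^4)$ iterations, as claimed.

We first replace $V$ by $\tilde V$. The map $x\mapsto x-\gamma\nabla\tilde V(x)$ is non-expansive, because $\gamma L\le1$. Drive the $\cR$-chain started at $0$ and a stationary $\cR$-chain $(X'_k)$ with the same noise. Their distance never exceeds $\|X'_0\|$. Hence the first chain leaves the interior of $\ball(0,e^\tau)$ within $n$ steps with probability at most
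\[
(n+1)\,(q\mu)(\|x\|\ge e^\tau/2)\le Cn\exp(-ce^\tau)\le\varepsilon/3,
\]
by the Cauchy--Schwarz inequality and the two lemmas. Outside this event, the outputs for $V$ and $\tilde V$ coincide.

Next consider the ideal experiment in which the $N$ blocks are independent and each starts from $q\mu$. In that experiment each block also ends with law $q\mu$, whose first moment is at most $C$. Applying Lemma~\ref{lem:inv} to the $N$ gaps in turn, we couple the actual blocks with the ideal ones outside an event of probability $CN/\sqrt{n_0\gamma}\le\varepsilon/3$.

In the ideal experiment the $Y_i$ are independent and identically distributed. Since $\tilde V$ is $P$-Lipschitz, we have $|(q\mu)(\tilde V)-\mu(\tilde V)|\le P\sqrt\gamma$ and $\Var_{q\mu}\tilde V\le P$. By \eqref{eq:bruijn}, the mean of $\tau\cI(s)$ over the random scale $s$ is $\cH(e^\tau)-\cH(e^{-\tau})$. Proposition~\ref{prop:block} and \eqref{eq:ends} now give
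\[
\Big|\E\log\hat Z-\log\int e^{-\tilde V}\Big|\le P\sqrt\gamma+(3\tau d+Ld+C)e^{-\tau}\le\varepsilon/4,
\]
and $\Var(\log\hat Z)\le P\Theta^2/N\le P/\Theta$. By Chebyshev's inequality, $\log\hat Z$ is within $\varepsilon/4$ of its mean with probability at least $1-\varepsilon/3$. Lemma~\ref{lem:reg} completes the proof.
\end{proof}

\subsection{Selection of $\lambda$ and $\gamma$}\label{ssec:selection}
Call a model \emph{polynomially conditioned} if $M$, $R/r_0$ and $L_fR^2$ are at most $d^{O(1)}$. For such a model, Theorem~\ref{thm:main} allows $\lambda/R^2$ and $\gamma/R^2$ of order $(\varepsilon/d)^{O(1)}$. The number of iterations is then
\[
n=\exp\{O(\log^4(d/\varepsilon))\}.
\]
For other models, these three quantities enter inside the logarithm. The estimator processes the output in one pass, with $O(md+m^2)$ arithmetic operations per iteration and $O(md)$ memory. Its computing time is thus quasi-polynomial too.

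These values establish a complexity bound and are not tuning advice. We have not optimised $A$, and the step size is much smaller than the one recommended in \cite{DMP}.

\subsection{Connections to the truncated harmonic mean estimator}
Harmonic mean estimators rest on the identity $Z^{-1}=\pi(\varphi e^{U})$, valid for any probability density $\varphi$ supported in the domain of $U$. Their justification uses only the marginal law of the states, so they are intended to work at least as well on independent draws. The next result limits every estimator applied to such draws, including those that learn $\varphi$ from the data.

Let $\mathcal U_d$ be the set of smooth potentials $U$ on $\R^d$ with $U(0)=0$, $\nabla U(0)=0$ and $\frac12I\preceq\nabla^2U\preceq\frac32I$.

\begin{theorem}\label{thm:iid}
There are universal constants $c,C$ with the following property. Let $n\ge d\ge C$ and suppose that
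\[
\delta_n=\frac{c\,d}{(\log n)^3(\log\log n)^2}\ge1 .
\]
Let $\hat Z$ be any possibly randomised function of $(X_i,U(X_i))_{i\le n}$, where the $X_i$ are independent with law $\pi$. Then there is $U\in\mathcal U_d$ for which
\[
\PP\big(|\log\hat Z-\log Z|\ge\delta_n\big)\ge1/3 .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:iid}.
\end{proof}

With polynomially many independent draws, the worst-case error in $\log Z$ is therefore almost linear in $d$. An error below $1$ requires $\exp\{cd^{1/3}/(\log d)^{2/3}\}$ draws. On the other hand, every $U\in\mathcal U_d$ satisfies \textbf{H}\ref{H1} and \textbf{H}\ref{H2} with $g=0$, $x_0=0$, $M=0$, $R^2=2d$ and any $r_0$. In this case $V=U$. By Theorem~\ref{thm:main}, $\exp\{O(\log^4d)\}$ pairs $(X_k,U(X_k))$ suffice when they are consecutive states of the chain.

\section{Applications}\label{sec:examples}

\subsection{Image deconvolution with a total-variation prior}
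The first experiment of \cite{DMP} compares blur operators $H$ in the model
\[
f(x)=\|y-Hx\|^2/(2\sigma^2),\qquad g(x)=\beta\,TV(x).
\]
Suppose that $\|H\|\le1$ and that $H$ fixes constant images, as a uniform blur does. Since $TV(x)\le\sqrt{8d}\,\|x\|$, we may take $x_0=0$, $r_0=1$ and $M=\|y\|^2/(2\sigma^2)+\beta\sqrt{8d}$. An image lies within $\sqrt{2d}\,TV(x)$ of a constant image, so
\[
\|x\|\le\|Hx\|+2\sqrt{2d}\,TV(x)\le\|y\|+\sigma\sqrt{2U(x)}+3\sqrt d\,U(x)/\beta .
\]
The inequality $U(x/2)\le\{U(x)+M\}/2$ gives $\pi(e^{U/2})\le2^de^{M/2}$, and hence $\pi(U^2)\le C(M+d)^2$. The model is thus polynomially conditioned whenever $\|y\|$, $\sigma^{\pm1}$ and $\beta^{\pm1}$ are polynomially bounded, even if $H$ is singular. One quasi-polynomial run for each of $p$ candidate operators gives all their Bayes factors within a factor $e^{2\varepsilon}$, with probability at least $1-p\varepsilon$.

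\subsection{Volume of a convex body}
Let $\mathcal K$ be a convex body with $\ball(x_0,r_0)\subset\mathcal K\subset\ball(x_0,R)$. Take $f=0$ and let $g$ be the convex indicator of $\mathcal K$. Then $M=0$, $Z$ is the volume of $\mathcal K$, and $V=\operatorname{dist}(\cdot,\mathcal K)^2/(2\lambda)$. Theorem~\ref{thm:main} recovers the volume within a factor $e^\varepsilon$ from $\exp\{O(\log^4(dR/(r_0\varepsilon)))\}$ consecutive states of the walk and their distances to $\mathcal K$. This should be compared with the $\exp(d^c)$ lower bound of \cite{Eldan} for independent uniform points.

\section{Conclusion}\label{sec:conclusion}
One MYULA run of quasi-polynomial length determines the evidence of a polynomially conditioned log-concave model, whereas independent draws require a stretched-exponential sample. The information lies in short stretches of the trajectory, observed at many time scales, and a truncated expansion of the Girsanov weight extracts it. We have not obtained a polynomial bound, and annealing remains asymptotically faster when additional simulations are allowed. Whether a run of polynomial length can suffice is open. So is the question of whether low-order versions of the estimator are useful at the step sizes used in practice.

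\appendix

\section{Proofs of Lemmas~\ref{lem:reg} and \ref{lem:inv}}\label{app:reg}

\begin{proof}[Proof of Lemma~\ref{lem:reg}]
\emph{a) The Moreau--Yosida bias.} We may assume $\inf f=\inf g=0$. Then $0\le V\le U$ and $V(0)\le M$. Set
\[
\eta=\frac{\varepsilon}{16(M+d)},\qquad b=\frac{\eta^2r_0^2}{2\lambda}\ge\frac{A(M+d)}{512\,\varepsilon}.
\]
If $V(x)\le b$, then $y=\prox_g^\lambda(x)$ satisfies $\|x-y\|\le\eta r_0$. Hence $(1-\eta)x=(1-\eta)y+\eta w$ for some $w\in\ball(0,r_0)$. Convexity of $f$ and $g$ gives
\[
U((1-\eta)x)\le(1-\eta)\{f(x)+g(y)\}+\eta\{f(0)+g(w)\}\le V(x)+\eta M .
\]
Therefore $\int_{\{V\le b\}}e^{-V}\le e^{\eta M}(1-\eta)^{-d}Z\le e^{\varepsilon/8}Z$.

In particular the convex set $\{V\le b\}$ has finite volume. It contains a neighbourhood of $0$, so it is bounded. Since $V(0)<b$, the function $V$ grows at least linearly, and $Z_\lambda=\int e^{-V}$ is finite. Let $\pi^\lambda=e^{-V}/Z_\lambda$. From $V(x/2)\le\{V(x)+M\}/2$ we obtain $\pi^\lambda(e^{V/2})\le2^de^{M/2}$. Thus $\pi^\lambda(V>b)\le\varepsilon/16$ for large $A$, and
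\[
Z\le Z_\lambda\le e^{\varepsilon/4}Z .
\]
It follows that $\pi\le e^{\varepsilon/4}\pi^\lambda$. As $\pi(\ball(0,3))\ge8/9$, we get $\pi^\lambda(\ball(0,3))\ge3/4$, and Borell's lemma applies to $\pi^\lambda$.

\emph{b) Truncation of the gradient.} Add a constant to $V$ so that $Z_\lambda=1$. Since $\pi^\lambda(\nabla V)=0$, we have $\|\nabla V(0)\|\le CL$. The entropy $\pi^\lambda(V)$ is at most $Cd$, so convexity gives $V(0)\le C(d+L)$. By Jensen's inequality and the smoothness of $V$,
\[
\operatorname{Vol}(\ball(0,1))\,e^{-V(x)-L/2}\le\pi^\lambda(\ball(x,1))\le Ce^{-c\|x\|}.
\]
Hence $V(x)\ge c\|x\|-C(d^2+L)$.

Let $\kappa=\sup_{\ball(0,e^\tau)}\|\nabla V\|\le P$ and define $\tilde V(x)=\inf_y\{V(y)+\kappa\|x-y\|\}$. This function is convex and $\kappa$-Lipschitz. It is at most $V$, with equality wherever $\|\nabla V\|\le\kappa$. Its convex conjugate is the restriction of $V^*$ to a ball, which is $L^{-1}$-strongly convex. So $\nabla\tilde V$ is $L$-Lipschitz.

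By \eqref{eq:scales}, $C(d^2+L)$ is negligible compared with $ce^\tau$. The bounds on $V$ at $0$ and on the sphere of radius $e^\tau$, together with convexity along rays, give $\tilde V(x)\ge c\|x\|/2$ for $\|x\|\ge e^\tau$. Consequently $1\le\int e^{-\tilde V}\le1+\exp(-ce^\tau)$. This proves the bound on the normalising constant. It also gives $\mu(\ball(0,3))\ge2/3$, and Borell's lemma yields the tail bound.
\end{proof}

We next record a comparison between one Euler step and the diffusion, based on Girsanov's theorem as in \cite{Dalalyan}. It will be used for $\tilde V$ and for its rescalings. Fix $s\in[e^{-\tau},e^\tau]$, and let $V_s(x)=\tilde V(\sqrt s\,x)$ and $h=\gamma/s$. Then $\nabla V_s$ is bounded by $P$ and is $P$-Lipschitz. Let $\bX$ solve $\dd\bX_r=-\nabla V_s(\bX_r)\dd r+\sqrt2\,\dd\bB_r$ from $\bX_0=x$, and let $(Q_r)$ be its semigroup. Set
\[
\mathsf G=\exp\Big(\int_0^h\ps{\theta_r}{\dd\bB_r}-\frac12\int_0^h\|\theta_r\|^2\dd r\Big),\qquad
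\theta_r=\frac{\nabla V_s(\bX_r)-\nabla V_s(x)}{\sqrt2}.
\]
Under the measure with density $\mathsf G$, the point $\bX_h$ is an Euler step from $x$. We have $\|\theta_r\|\le P$ and $\|\theta_r\|_8\le P\sqrt h$. The first bound shows that the density process is bounded by $C$ in $L^8$. The Burkholder--Davis--Gundy inequality then gives, uniformly in $x$,
\begin{equation}\label{eq:girsanov}
\E_x\mathsf G=1,\qquad\|\mathsf G-1\|_4\le Ph .
\end{equation}
For $\psi\in L^2(\mu_s)$ with values in a Hilbert space, define
\[
\cD(\psi)=\|\psi\|^2-\|Q_h\psi\|^2=\int\E_x\|\psi(\bX_h)-Q_h\psi(x)\|^2\,\mu_s(\dd x).
\]
Let $\Xi$ be a random operator on that Hilbert space. Centring $\psi(\bX_h)$ and applying the Cauchy--Schwarz inequality, we find
\begin{equation}\label{eq:centre}
\big\|x\mapsto\E_x[\Xi\psi(\bX_h)]\big\|\le\sup_x\|\Xi\|_2\,\cD(\psi)^{1/2}+\sup_x\|\E_x\Xi\|\,\|\psi\| .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:inv}]
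Take $s=1$. By \eqref{eq:girsanov} and \eqref{eq:centre}, $\|\cR\psi-Q_\gamma\psi\|\le P\gamma\,\cD(\psi)^{1/2}$. The Poincar\'e constant of $\mu$ is at most $C$, so $\cD(\psi)\ge c\gamma\Var_\mu\psi$. Since $\Var_\mu(Q_\gamma\psi)=\Var_\mu\psi-\cD(\psi)$, these two bounds give
\[
\Var_\mu(\cR\psi)\le\Var_\mu\psi-(1-P\sqrt\gamma)\,\cD(\psi)\le\Var_\mu\psi-\tfrac12\cD(\psi).
\]
Put $v_k=\Var_\mu(\cR^k\psi)^{1/2}$. Then $v_k\le(1-c\gamma)^k\|\psi\|$ and $v_k-v_{k+1}\ge c\{\gamma\cD(\cR^k\psi)\}^{1/2}$. As $\mu$ is invariant for $Q_\gamma$,
\[
|\mu(\cR^{k+1}\psi)-\mu(\cR^k\psi)|\le P\gamma\,\cD(\cR^k\psi)^{1/2}\le P\sqrt\gamma\,(v_k-v_{k+1}).
\]
Summing over $k$ and using duality, we see that the densities of $\mu\cR^k$ converge in $L^2(\mu)$ to a density $q$ with $\|q-1\|\le P\sqrt\gamma$. The limit is invariant.

For a chain that alternates a non-expansive map with Gaussian noise of covariance $2\gamma I$, the relative entropy between $\delta_x\cR^k$ and $\delta_y\cR^k$ is at most $\|x-y\|^2/(4k\gamma)$ \cite{FMTT}. Indeed, $k$ shifts of length at most $\|x-y\|/k$ make the two chains meet. Apply Pinsker's inequality and integrate $y$ against $q\mu$.
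\end{proof}

\section{Proof of Proposition~\ref{prop:series}}\label{app:series}

We work in the complex space $L^2(\mu_s\otimes\nu)$, whose inner product is linear in the first argument. Decompose $\psi=\sum_{j\ge0}\psi_j$ according to the Hermite degree in $z$. The operator $\nabla_x$ preserves this degree, $\nabla_z$ lowers it by one, and $\|\nabla_z\psi_j\|^2=j\|\psi_j\|^2$. On the Sobolev space $\mathsf V=H^1(\mu_s\otimes\nu)$ define, for $u\in\mathbb C$,
\[
\fa_u(\psi,\chi)=\ps{\nabla_x\psi}{\nabla_x\chi}+\ps{\nabla_z\psi}{\nabla_z\chi}-u\ps{\nabla_x\psi}{\nabla_z\chi}-u\ps{\nabla_z\psi}{\nabla_x\chi}.
\]
For $u\in(-1,1)$ this is the Dirichlet form of \eqref{eq:sde}.

Let $\mathsf H_J$ be the subspace of functions of degree at most $J$, and let $\mathsf V_J=\mathsf V\cap\mathsf H_J$. The operator $\nabla_z$ is bounded on $\mathsf H_J$. So for every $u\in\mathbb C$, the form $\fa_u$ with domain $\mathsf V_J$ is closed and sectorial in $\mathsf H_J$. It generates an analytic semigroup $(S_r^{J,u})_{r\ge0}$, which depends holomorphically on $u$ \cite[Sections VII.4 and IX.2]{Kato}. The adjoint semigroup is $S^{J,\bar u}$. Any orbit $\psi(r)$ satisfies $\ps{\psi'(r)}{\chi}=-\fa_u(\psi(r),\chi)$ for $r>0$ and $\chi\in\mathsf V_J$.

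With $\phi_i(x,z)=z_i$, define the entire functions
\[
F_J(u)=\sum_{i=1}^d\ps{S^{J,u}_t\phi_i}{\phi_i}\quad(J\ge1),\qquad F_0=0 .
\]
We begin with a lemma that compares consecutive truncations.

\begin{lemma}\label{lem:step}
If $J\ge1$ and $|u|^2\le1+1/(4t\sqrt J)$, then
\[
|F_J(u)-F_{J-1}(u)|\le C\,d\,e^{5t}J\,e^{-\sqrt J/2}.
\]
\end{lemma}

\begin{proof}
Fix $i$ and write $\phi=\phi_i$. Let $\psi(r)=S_r^{J',u}\phi$ with $1\le J'\le J$. Set $\alpha_j=\|\nabla_x\psi_j\|$, $\beta_j=\sqrt j\,\|\psi_j\|$ and $w_j=e^{2\sqrt j}$. Test the equation against $\chi=\sum_jw_j\psi_j$. The cross terms couple only neighbouring degrees, so
\begin{align*}
\operatorname{Re}\fa_u(\psi,\chi)
&\ge\sum_{j\ge1}\big\{w_{j-1}\alpha_{j-1}^2-|u|(w_{j-1}+w_j)\alpha_{j-1}\beta_j+w_j\beta_j^2\big\}\\
&\ge-\sum_{j\ge1}w_j\beta_j^2\big\{|u|^2\cosh^2(\sqrt j-\sqrt{j-1})-1\big\}.
\end{align*}
The second line is obtained by minimising over each $\alpha_{j-1}$. This step removes all dependence on the potential and the dimension.

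We have $\sqrt j-\sqrt{j-1}\le j^{-1/2}$, and $\cosh^2y\le1+1.4y^2$ on $[0,1]$. Also $|u|^2\le5/4$. Hence for $j\le J$, the last expression in braces is at most $\kappa/j$, where $\kappa=\sqrt J/(4t)+2$. Gr\"onwall's lemma gives
\begin{equation}\label{eq:weighted}
\sum_je^{2\sqrt j}\|\psi_j(r)\|^2\le e^{2+2\kappa t},\qquad0\le r\le t .
\end{equation}
Next, $\operatorname{Re}\fa_u(\psi,\psi)\ge\frac12\|\nabla_x\psi\|^2-2J\|\psi\|^2$. Testing against $\psi$ and using \eqref{eq:weighted}, we get
\begin{equation}\label{eq:energy}
\int_0^t\|\nabla_x\psi(r)\|^2\dd r\le CJt\,e^{2\kappa t}.
\end{equation}
Both estimates hold with $\bar u$ in place of $u$.

For $J=1$ the lemma follows from \eqref{eq:weighted}. For $J\ge2$, take $\psi(r)=S_r^{J,u}\phi$ and $\chi(r)=S_{t-r}^{J-1,\bar u}\phi$. Since $\chi$ has degree at most $J-1$,
\[
\frac{\dd}{\dd r}\ps{\psi}{\chi}=-\fa_u(\psi,\chi)+\fa_u(\psi-\psi_J,\chi)=u\ps{\nabla_z\psi_J}{\nabla_x\chi}.
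\]
The integral of the left side over $[0,t]$ is the $i$th term of $F_J-F_{J-1}$. By \eqref{eq:weighted}, $\|\nabla_z\psi_J\|\le\sqrt J\,e^{1+\kappa t-\sqrt J}$. Applying \eqref{eq:energy} to $\chi$, we bound the integral by
\[
CJt\,e^{2\kappa t-\sqrt J}=CJt\,e^{4t-\sqrt J/2}.
\]
Summing over $i$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:series}]
By Lemma~\ref{lem:step} and Cauchy's inequality, the $k$th Taylor coefficient of $F_J-F_{J-1}$ has modulus at most
\[
Cde^{5t}J\exp\Big(-\frac{\sqrt J}2-\frac{k}{10t\sqrt J}\Big)\le Cde^{5t}Je^{-\sqrt J/4}\exp\big\{-\sqrt{k/(10t)}\big\}.
\]
Now sum over $J$. The functions $F_J=\sum_kc_k^Ju^k$ converge uniformly on the closed unit disc to a function $F_\infty=\sum_kc_ku^k$, and
\begin{equation}\label{eq:coeff}
\max(|c^J_k|,|c_k|)\le Cde^{5t}e^{-\sqrt{k/(10t)}},\qquad|F_J(1)-F_\infty(1)|\le Cde^{5t}e^{-\sqrt J/4}.
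\end{equation}

For $u\in(-1,1)$ the form $\fa_u$ is symmetric, and its form norm is equivalent to the norm of $\mathsf V$. The spaces $\mathsf V_J$ increase and their union is dense in $\mathsf V$. The Galerkin solutions $S_t^{J,u}\phi_i$ therefore converge to the semigroup of \eqref{eq:sde} applied to $\phi_i$. Thus $F_\infty=F$ on $(-1,1)$. The coefficients of \eqref{eq:sde} are Lipschitz in the state and continuous in $u$, so $F$ is continuous on $[-1,1]$. The identity extends to $u=\pm1$.
\end{proof}

\section{Proof of Proposition~\ref{prop:block}}\label{app:block}

We use the notation of Appendices~\ref{app:reg} and \ref{app:series}, with $t=Kh\in[\tau,2\tau]$ and $J=m+1\le P$. The rescaled chain $X_k/\sqrt s$ is the Euler scheme for $V_s$ with step $h$. We still denote by $q$ the density of its invariant law with respect to $\mu_s$. Throughout, $u$ is complex with $|u|\le1$. The symbol $O(h^a)$ denotes a term bounded by $Ph^a$, uniformly in $x$ and $u$.

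\subsection{Two operators}
Let $\mathsf F\subset L^2(\nu)$ be the space of polynomials of degree at most $J$, so that $\mathsf H_J=L^2(\mu_s;\mathsf F)$. On $\mathsf F$, let $D_i=\partial/\partial z_i$, with adjoint $D_i^*$, and let $\cN=\sum_iD_i^*D_i$. We have $\|D_i\|\le\sqrt J$. Multiplication by $z_i$ followed by projection onto $\mathsf F$ equals $D_i+D_i^*$. For a vector $v$ we write $\ps vD=\sum_iv_iD_i$.

Integration by parts in $\fa_u$ shows that the generator of $S^{J,u}$ is
\[
\mathcal L+u\sum_i(D_i^*-D_i)\partial_{x_i}+\mathsf A(x),\qquad\mathsf A(x)=u\ps{\nabla V_s(x)}{D}-\cN,
\]
where $\mathcal L$ generates $(Q_r)$. The function $\mathsf A$ is bounded and Lipschitz. The Feynman--Kac formula therefore gives, for $S=S_h^{J,u}$,
\begin{equation}\label{eq:FK}
\begin{gathered}
S\psi(x)=\E_x[\mathsf M_h\psi(\bX_h)],\\
\dd\mathsf M_r=\mathsf M_r\Big\{\frac u{\sqrt2}\ps{\dd\bB_r}{D^*-D}+\mathsf A(\bX_r)\dd r\Big\},\qquad \mathsf M_0=I.
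\end{gathered}
\end{equation}
Indeed, by It\^o's formula the two semigroups have the same generator on smooth compactly supported functions, which form a core. Since $\operatorname{Re}\fa_u(\psi,\psi)\ge0$, we have $\|S\|\le1$.

We now describe one step of the algorithm. For a move from $x$ to $x'$, let $\Delta=x'-x$ and $\Gamma=[1+\frac12\{V_s(x')-V_s(x)\}]\Delta$. Define operators on $\mathsf F$ by
\begin{align*}
(\mathsf Op)(z)&=\E\,p\big(\{1-(1-u^2)h\}z+\sqrt{2h(1-u^2)}\,\xi'\big),\\
\mathsf K(x,x')&=\Big(I+\frac u2\ps{\Gamma}{D+D^*}\Big)\,\mathsf O\,e^{-u\ps{\Delta}{D}}.
\end{align*}
Let $T\psi(x)=\E[\mathsf K(x,x')\psi(x')]$, where $x'$ is an Euler step from $x$. This operator is a polynomial in $u$, and
\begin{equation}\label{eq:T}
T\psi(x)=\E_x[\mathsf G\,\mathsf K(x,\bX_h)\psi(\bX_h)].
\end{equation}

The operator $T$ is the weighted transition operator of the recursion in Algorithm~\ref{alg}, except that multiplication by $z$ is followed by projection onto $\mathsf F$. Only this multiplication can raise the degree in $z$, and it carries a factor $u$. Starting from $\phi_i$, the coefficient of $u^j$ thus has degree at most $j+1$. The projection has no effect on it when $j\le m$. By the Markov property, $\E\hat\cI$ is the sum of the coefficients of $u^0,\dots,u^m$ in
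\[
F^\gamma(u)=\sum_{i=1}^d\ps{T^K\phi_i}{q\phi_i}.
\]

\subsection{One-step comparison}
On $\mathsf F$, the Laplacian $\sum_iD_i^2$ and the dilation generator $\cN+\sum_iD_i^2$ have norm at most $P$. The operator $\mathsf O$ is a product of exponentials of these two, which gives $\mathsf O=I-(1-u^2)h\cN+O(h^2)$. Under both the diffusion and the Euler step, $\Delta$ is a Gaussian vector with covariance $2hI$ plus a term bounded by $Ph$. In $L^4$ we therefore have
\[
\Gamma=\Delta+\tfrac12\ps{\nabla V_s(x)}{\Delta}\Delta+O(h^{3/2})
\]
and
\begin{multline}\label{eq:Kexp}
\mathsf K=I+\frac u2\ps\Gamma{D+D^*}-u\ps\Delta D-(1-u^2)h\cN\\
+\frac{u^2}2\ps\Delta D^2-\frac{u^2}2\ps\Delta{D+D^*}\ps\Delta D+O(h^{3/2}).
\end{multline}
For the Euler step, $\E\Delta=-h\nabla V_s(x)$ and $\E\Delta\Delta^\top=2hI+O(h^2)$. Hence $\E\Gamma=O(h^{3/2})$. The two quadratic terms in \eqref{eq:Kexp} have total mean $-u^2h\cN+O(h^2)$. Consequently
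\[
\E_x[\mathsf G\mathsf K]=I+h\mathsf A(x)+O(h^{3/2}).
\]
By \eqref{eq:FK}, $\E_x\mathsf M_h$ has the same expansion. Moreover, by \eqref{eq:girsanov}, \eqref{eq:FK} and \eqref{eq:Kexp}, both $\mathsf G\mathsf K$ and $\mathsf M_h$ equal
\[
I+\frac u{\sqrt2}\ps{\bB_h}{D^*-D}+O(h)\qquad\text{in }L^2 .
\]
Apply \eqref{eq:centre} to $\Xi=\mathsf M_h-I$ and to $\Xi=\mathsf G\mathsf K-\mathsf M_h$. In view of \eqref{eq:T}, this yields
\begin{align}
\|S\psi-Q_h\psi\|&\le P\sqrt h\,\{\cD(\psi)^{1/2}+\sqrt h\,\|\psi\|\},\label{eq:SQ}\\
\|T\psi-S\psi\|&\le Ph\,\{\cD(\psi)^{1/2}+\sqrt h\,\|\psi\|\}.\label{eq:TS}
\end{align}

\subsection{The bias}
Let $\cE(\psi)=\|\psi\|^2-\|S\psi\|^2\ge0$. By \eqref{eq:SQ} and Young's inequality,
\[
\cD(\psi)-\cE(\psi)\le2\|\psi\|\,\|S\psi-Q_h\psi\|\le\tfrac12\cD(\psi)+Ph\|\psi\|^2 .
\]
So \eqref{eq:TS} also holds with $\cE$ in place of $\cD$. It follows that
\[
\|T\psi\|^2\le\|\psi\|^2-\cE(\psi)+Ph\|\psi\|\{\cE(\psi)^{1/2}+\sqrt h\,\|\psi\|\}\le(1+Ph^{3/2})\|\psi\|^2 .
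\]
In particular $\|T^k\|\le2$ for $k\le K$. Now write $T^K-S^K=\sum_{k<K}T^{K-1-k}(T-S)S^k$. The sum $\sum_k\cE(S^k\phi_i)$ telescopes and is at most $1$. By the Cauchy--Schwarz inequality,
\[
\|T^K\phi_i-S^K\phi_i\|\le Ph(\sqrt K+K\sqrt h)\le P\sqrt\gamma .
\]

Together with Lemma~\ref{lem:inv}, this gives $|F^\gamma(u)-F_J(u)|\le P\sqrt\gamma$ on the whole closed unit disc. By Cauchy's inequality, corresponding Taylor coefficients of the two functions differ by at most $P\sqrt\gamma$. Using \eqref{eq:coeff} and \eqref{eq:F1}, we conclude that
\[
|\E\hat\cI-\cI(s)|\le(m+1)P\sqrt\gamma+Cde^{6t}e^{-c\sqrt{m/t}}+de^{-t}.
\]
Since $\sqrt{m/t}\ge\tau\sqrt{A/2}$, each term is at most $de^{-\tau}$ for large $A$.

\subsection{The second moment}
Write $W_k^{(j)}$ and $\zeta_k^{(j)}$ for the coefficients of $u^j$, and set $p_0=8m\le P$. For $|u|\le1$ we have $|1-(1-u^2)h|\le1$. Solving the linear recursion expresses $\zeta_k$ as a Gaussian vector with second moment at most $P$, plus a drift term bounded by $P$. Thus $\|\zeta_k\|_{p_0}\le P$, and Cauchy's formula gives $\|\zeta_k^{(j)}\|_{p_0}\le P$ for all $j$.

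Given the past, $\Gamma_l$ has mean $O(h)$ and $L^{p_0}$ norm $O(h^{1/2})$. For adapted vectors $H_l$, $2\le p\le p_0$ and $k\le K$, Burkholder's inequality therefore gives
\[
\Big\|\sum_{l<k}\ps{H_l}{\Gamma_l}\Big\|_p\le P\max_{l<k}\|H_l\|_p .
\]
We have $W_k^{(0)}=1$ and
\[
W_k^{(j)}=\frac12\sum_{l<k}\sum_{i<j}\ps{W_l^{(i)}\zeta_l^{(j-1-i)}}{\Gamma_l}.
\]
H\"older's inequality and induction on $j$ yield $\|W_k^{(j)}\|_{p_0/j}\le P^j$ for $1\le j\le m$, with one fixed $P$. Finally, $\hat\cI$ is a sum of at most $(m+1)^2$ terms $W_K^{(j)}\ps{\zeta_0}{\zeta_K^{(i)}}$. Hence $\|\hat\cI\|_2\le P^m\le e^{CA\tau^4}\le\Theta$. \qed

\section{Proof of Theorem~\ref{thm:iid}}\label{app:iid}

As in \cite{Eldan}, we construct two random models whose samples resemble those of one rotation-invariant law. Here the potentials must also be smooth and well conditioned, and the observed values of $U$ must have nearly the same law in both models. For a small universal constant $c_0$, set
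\[
k=\lceil10\log n\rceil,\qquad\sigma^2=\frac{c_0d}{k^2\log k},\qquad\Lambda=\frac{c_0\sigma^2}{k\log k}.
\]
Choose $c$ in the theorem so that $\Lambda\ge4\delta_n\ge4$. Then $k\le d^{1/3}$ and $\sigma^2\ge10c_0^{-1}\log n$. Terms denoted $o(1)$ vanish as $d\to\infty$, uniformly over the admissible $n$.

\subsection{Two link functions}
Fix a smooth function $\chi:\R\to[0,1]$ equal to $0$ on $(-\infty,1/4]$ and to $1$ on $[1/2,\infty)$. Let $\xi$ be a standard normal variable, with density $\varphi$ and tail function $\bar\Phi$. For $y>0$,
\[
\bar\Phi(y)/\varphi(y)=\int_0^\infty e^{-yr-r^2/2}\dd r .
\]
So the vector field $b(y)=\chi(y/\sigma)\bar\Phi(y)/\varphi(y)$ satisfies $|b^{(i)}|\le C\sigma^{-i-1}$ for $i\le2$.

Let $\psi_0$ be the identity and let $\psi_1$ be the flow of $-b$ at time $\Lambda$. Since $\Lambda\le c_0\sigma^2$, differentiating the flow gives
\begin{equation}\label{eq:link}
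0\le y-\psi_1(y)\le\sigma/4,\qquad0<\psi_1'\le2,\qquad|\psi_1''|\le C\Lambda/\sigma^3 .
\end{equation}
On $[\sigma/2,\infty)$ the flow of $b$ decreases $\log\bar\Phi$ at unit speed. Therefore
\begin{equation}\label{eq:tail}
\PP(\psi_1(\xi)>y)=e^{-\Lambda}\,\PP(\psi_0(\xi)>y),\qquad y\ge\sigma/2 .
\end{equation}

For $j=0,1$, put $w_j=e^{\sigma\psi_j}$ and $v_j=\E w_j(\xi)$, so that $v_0=e^{\sigma^2/2}$. Let $\mathsf P_j$ be the law with density $w_j\varphi/v_j$, and let $\mathsf Q_j$ be its image under $\psi_j$. By \eqref{eq:tail}, the measures $v_1\mathsf Q_1$ and $e^{-\Lambda}v_0\mathsf Q_0$ agree on $(\sigma/2,\infty)$. By \eqref{eq:link},
\[
v_j\mathsf Q_j((-\infty,\sigma/2])\le\E[e^{\sigma\xi};\,\xi\le3\sigma/4]\le v_0e^{-\sigma^2/32}.
\]
For small $c_0$ we deduce
\begin{equation}\label{eq:match}
v_1=e^{-\Lambda}v_0\{1+o(1)\},\qquad n\|\mathsf Q_0-\mathsf Q_1\|_{\rm TV}\le Cne^{-\sigma^2/64}=o(1).
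\end{equation}

\subsection{Two random potentials}
Let $\mathsf T$ be a tensor in $(\R^d)^{\otimes k}$ with independent standard normal entries. Put $H(x)=\ps{\mathsf T}{(x/\|x\|)^{\otimes k}}$ for $x\ne0$. On the unit sphere, $H$ is a Gaussian field with covariance $\ps\theta{\theta'}^k$. Define
\[
U_j(x)=\tfrac12\|x\|^2-\sigma\,\chi(\|x\|/\sqrt d)\,\psi_j(H(x)).
\]

The derivative of order $2i$ of $\cos^k$ at zero is $O(k^i)$. Hence, for $i\le3$, directional derivatives of order $i$ of $H$ at a unit vector have standard deviation at most $Ck^{i/2}$. For $i\le2$, regard $\partial_e^iH(\theta)$ as a Gaussian process indexed by two unit vectors $(\theta,e)$. It is $Ck^{(i+1)/2}$-Lipschitz in $L^2$, so Dudley's entropy bound shows that the expected supremum of its modulus is at most $Ck^{i/2}\sqrt{d\log k}$. By Markov's inequality and homogeneity, the following hold for all $\|x\|\ge\sqrt d/4$, with probability at least $0.99$:
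\[
|H|\le C\sqrt{d\log k},\qquad\|\nabla H\|\le C\sqrt{k\log k},\qquad\|\nabla^2H\|\le Ck\sqrt{(\log k)/d}.
\]
On this event, the chain rule and \eqref{eq:link} give
\[
\|\nabla^2U_j-I\|\le C\sigma k\sqrt{(\log k)/d}+C\Lambda\sigma^{-2}k\log k\le C\sqrt{c_0}\le1/2 .
\]
Thus $U_0,U_1\in\mathcal U_d$.

\subsection{The law of the observations}
Fix $j$ and drop it from the notation. Let $\dd\theta$ be the uniform probability measure on the sphere, and put $S=\int w(H(\theta))\dd\theta$. Call $(\theta_1,\dots,\theta_p)$ \emph{separated} if all its pairwise inner products have modulus at most $1/2$.

For a separated tuple with $p\le n$, the covariance matrix of $(H(\theta_i))_{i\le p}$ is within $\eta=n2^{-k}\le n^{-5.9}$ of the identity in operator norm. The density of this vector relative to the standard Gaussian is thus at most $\exp(\eta p+\eta\|y\|^2/2)$. Also, $\mathsf P$ is at most $2e^\Lambda$ times the normal law with mean $\sigma$ and unit variance. So $\int e^{y^2/4}\dd\mathsf P\le e^d$, and Jensen's inequality gives $\int e^{\eta y^2/2}\dd\mathsf P\le e^{2\eta d}$. Since $e^{3\eta nd}-1\le n^{-3}$, every measurable $\Psi:\R^p\to[0,1]$ satisfies
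\begin{equation}\label{eq:decouple}
\E\Big[\Psi(H(\theta_1),\dots,H(\theta_p))\prod_{i\le p}\frac{w(H(\theta_i))}v\Big]\le\int\Psi\,\dd\mathsf P^{\otimes p}+n^{-3}.
\end{equation}

Non-separated pairs have measure at most $2e^{-d/8}$, and $\E w(\xi)^2/v^2\le4e^{\sigma^2+2\Lambda}\le e^{d/16}$. Such pairs therefore contribute at most $2e^{-d/16}$ to $\E S^2/v^2$. Applying \eqref{eq:decouple} with $p=2$, we obtain $\Var(S/v)\le2n^{-3}$. So the event $\mathsf E=\{|S/v-1|\le n^{-5/4}\}$ has probability $1-o(1)$.

Given $H$, draw $\theta_1,\dots,\theta_n$ independently with density $w(H(\theta))/S$. The probability that $\mathsf E$ holds and this tuple is not separated is at most $Cn^2e^{-d/16}=o(1)$. On $\mathsf E$ we have $(v/S)^n=1+o(1)$. By \eqref{eq:decouple}, any event defined by $(\theta_i,H(\theta_i))_{i\le n}$ then has probability at most its $(\dd\theta\otimes\mathsf P)^{\otimes n}$-measure plus $o(1)$. The two laws are therefore within $o(1)$ in total variation.

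Suppose for a moment that the cut-off in $U$ is replaced by $1$. The normalising constant is then $(2\pi)^{d/2}S$. A sample consists of a direction $\theta_i$ as above and an independent radius $\rho_i$, distributed as the norm of a standard Gaussian vector. Its potential value is $\rho_i^2/2-\sigma\psi(H(\theta_i))$.

The cut-off changes the potential only on $\ball(0,\sqrt d/2)$, which has $\nu$-measure at most $e^{-d/4}$. On that ball $e^{\sigma\chi\psi(H)}\le1+w(H)$, and on $\mathsf E$ we have $S\ge1$. Restoring the cut-off thus multiplies the normalising constant by $1+o(1)$, and changes the law of the $n$ observations by $O(ne^{-d/4})=o(1)$.

\subsection{End of the proof}
By the previous step and \eqref{eq:match}, the laws of the observations under $U_0$ and $U_1$, averaged over $H$, are within $o(1)$ in total variation. For each $j$, with probability at least $0.98$,
\[
U_j\in\mathcal U_d\qquad\text{and}\qquad\log\int e^{-U_j}=\frac d2\log(2\pi)+\frac{\sigma^2}2-j\Lambda+o(1).
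\]
Suppose that some estimator had error less than $\delta_n\le\Lambda/4$ with probability greater than $2/3$ for every $U\in\mathcal U_d$. Comparing it with the midpoint of the two values above would identify $j$ with probability at least $0.98\cdot2/3>0.65$ under each law. This requires a total variation distance of at least $0.3$, a contradiction for large $d$. \qed

\end{document}
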